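# Data-Driven Risk Limiting Dispatch in Power Networks: Loops, Prices and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract—** Qin, Poolla and Varaiya proved finite-sample bounds for learning a risk limiting dispatch rule by empirical risk minimization (ERM) when the decision is a scalar. We allow a separate decision at each of $N$ buses, with day-ahead price $\alpha$ and real-time price $\beta$. On networks with at most $\kappa\le N$ independent loops, we show that the worst-case excess cost of ERM per bus is $\beta\sqrt{(1+\kappa)/n}$ times the complexity of a single-bus rule, up to logarithms and a factor $\kappa^{o(1)}$. The standard analysis has $N$ in place of $1+\kappa$. We then give an algorithm whose rate is $\sqrt{\alpha(\beta-\alpha)/n}$ on every network. This improves the original bounds even at one bus, and it is minimax optimal up to an absolute constant for linear and kernel rules.

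## I. Introduction

A system operator must buy most of its energy before it knows the net demand. Risk limiting dispatch (RLD) [2], [3] weighs this purchase against the cost of a real-time shortfall. Qin, Poolla and Varaiya [1] proposed learning the dispatch rule from $n$ records of features and demand by ERM. For five hypothesis classes, their main theorem bounds the excess cost by $4\max\{\alpha,\beta-\alpha\}A/\sqrt n$ plus a confidence term, where $A/\sqrt n$ bounds the Rademacher complexity of the class. Two questions remain:

- *The network.* The theorem covers one bus, or one reserve level shared by all buses. The general case is left open in [1].
- *The prices.* When $\beta$ is the value of lost load it can be hundreds of times $\alpha$, and the guaranteed sample size grows as $\beta^2$.

This paper answers both questions, for ERM and for the best possible algorithm.

### A. Contribution and paper organization

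Section II states the network problem. Section III describes ERM and a new algorithm, nodal price hedging. Section IV proves that ERM loses only a logarithmic factor on radial networks and about $\sqrt\kappa$ on networks with $\kappa$ loops. It also proves that hedging removes this loss and replaces $\max\{\alpha,\beta-\alpha\}$ by $\sqrt{\alpha(\beta-\alpha)}$. Section V gives the corresponding lower bounds. Longer proofs are in the appendices.

### B. Literature

The closest work is by Chen and Qin [4], who extend [1] to vector-valued neural rules. The network enters their bound through a Lipschitz-type constant. Maurer's vector contraction inequality [5] is the general tool for such bounds, and here it loses a factor $\sqrt N$ per bus on every topology. Ban and Rudin [6] study the single-bus problem as a newsvendor problem. Golowich, Rakhlin and Shamir [7] improved the neural network complexity estimates used in [1], and we adopt their method.

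ERM is known to overfit specially designed convex losses [8]–[11]. In particular, Schliserman and Koren [10] show that vector contraction is tight for some loss, and Burla and Livni [11] make every minimizer overfit in linear dimension. Our lower bound uses the same principle of encoding the unobserved scenarios. We realize it with the dispatch cost of a DC network, using the linear programming relaxation of a code [12].

For Euclidean balls of linear rules, stochastic gradient methods already avoid the dimension factor [8]. A square-root dependence on the tail probability is known for convex conditional value-at-risk minimization [13]. Our hedging bound covers arbitrary classes, networks and nodal prices.

Several tools are borrowed. The clipping recursion on trees appears in total variation minimization [14]. Our covering lemma is a case of a theorem of Rudelson and Vershynin [15], and the passage from Rademacher complexity to covers and back follows [16]. Hedging adapts the minimax forecaster of [17], [18]. Its analysis uses the forward and reverse martingales of [19], extended to agnostic learning in [20], [21].

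## II. Formulation

### A. Notations

Write $[k]=\{1,\dots,k\}$ and $\ell=\log(1/\delta)$, where $\delta\in(0,1)$. For $F\subset\mathbb R^k$ and independent uniform signs $\xi_i$, let
$$\operatorname{Rad}(F)=\mathbb E\sup_{a\in F}\sum_i\xi_ia_i .$$
This quantity is subadditive and is unchanged by translation or negation. It does not increase when a 1-Lipschitz map, possibly depending on $i$, is applied to each coordinate (*contraction* [22]). We assume the usual measurability of suprema.

### B. Network risk limiting dispatch

Consider a connected DC network with $N$ buses and $N-1+\kappa$ lines, so that it has $\kappa$ independent loops. Line flows $f$ produce injections $Ef$, where $E$ is the incidence matrix. They obey finite limits $|f|\le\bar f$ and Kirchhoff's voltage law, which is a system $Kf=0$ of $\kappa$ equations. As in [1], the cost of dispatch $u$ under demand $d$ is
$$c(u,d)=\alpha^\top u+Q(d-u),\qquad Q(y)=\min_{|f|\le\bar f,\ Kf=0}\beta^\top(y+Ef)_+ .$$
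The prices at bus $b$ satisfy $0<\alpha_b<\beta_b$. Put
$$\bar\beta=\max_b\beta_b,\qquad C_b=\max\{\alpha_b,\beta_b-\alpha_b\},\qquad s_b=\sqrt{\alpha_b(\beta_b-\alpha_b)}.$$

The function $Q$ is convex, and it is nondecreasing and $\beta_b$-Lipschitz in coordinate $b$. Its least-norm subgradient $\lambda(y)$, the vector of real-time nodal prices, therefore lies in $\prod_b[0,\beta_b]$. The *price spread* $g=\lambda(d-u)-\alpha$ satisfies
$$-\alpha_b\le g_b\le\beta_b-\alpha_b,\qquad c(u,d)-c(u',d)\le g^\top(u'-u)\quad\text{for all }u'. \tag{1}$$

### C. Data-driven risk limiting dispatch

The data are $Z_i=(X_i,D_i)\in\mathcal X\times\mathbb R^N$, $i\in[n]$, with $\mathcal X\subset\mathbb R^p$. Bus $b$ has a class $\mathcal H_b$ of real functions on $\mathcal X$. The hypothesis class is any $\mathcal H\subset\prod_b\mathcal H_b$, so buses may share parameters. We make two assumptions.

**A1** The $Z_i$ are i.i.d. and the demand is bounded.

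**A2** There are constants $A_b\ge B_b>0$ such that $|h|\le B_b$ for $h\in\mathcal H_b$ and, for all $k$ and all $x_1,\dots,x_k\in\mathcal X$,
$$\operatorname{Rad}\{(h(x_i))_{i\le k}:h\in\mathcal H_b\}\le A_b\sqrt k .$$

## III. Learning algorithms

*1) Empirical risk minimization (ERM):* Return any minimizer of $\sum_ic(h(X_i),D_i)$ over $h\in\mathcal H$.

*2) Nodal price hedging (NPH):* Let $\eta=\sqrt{\ell/(6n)}$, and call bus $b$ *active* if $12\eta C_b\le s_b$. An inactive bus always dispatches $B_b$ if $\alpha_b\le\beta_b-\alpha_b$, and $-B_b$ otherwise. An active bus carries the margin
$$a_b=12\eta B_b(\beta_b-2\alpha_b)/s_b,\qquad |a_b|\le B_b .$$
Let the $\zeta_{ib}$ be independent, equal to $\beta_b-\alpha_b$ with probability $\alpha_b/\beta_b$ and to $-\alpha_b$ otherwise. They have mean zero and variance $s_b^2$.

A *pass* processes a list $(x_1,d_1),\dots,(x_T,d_T)$ in order. At step $t$, each active bus forms
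$$V_{tb}(g)=\mathbb E_\zeta\sup_{h\in\mathcal H_b}\Big[\sum_{i<t}g_{ib}h(x_i)+g\,h(x_t)+\sum_{i>t}\zeta_{ib}h(x_i)\Big]$$
and dispatches
$$u_{tb}=v_{tb}+a_b,\qquad v_{tb}=\frac{V_{tb}(\beta_b-\alpha_b)-V_{tb}(-\alpha_b)}{\beta_b}\in[-B_b,B_b].$$
The spread $g_t=\lambda(d_t-u_t)-\alpha$ is then recorded. Note that $u_t$ does not use $d_t,\dots,d_T$.

Given test features $x$, NPH draws $T$ uniformly from $[n]$ and puts $Z_1,\dots,Z_{T-1}$ and $x$ in uniformly random order. It runs the pass up to $x$ and returns the dispatch made there.

The buses interact only through nodal prices. Each step requires one optimal power flow and linear optimizations over the $\mathcal H_b$, which have closed forms for linear and kernel classes. The resulting rule need not belong to $\mathcal H$.

## IV. Performance

### A. Preliminaries

Let $L(h)=\mathbb E\,c(h(X),D)$, where the expectation includes any randomization of the rule. By convexity, replacing a randomized rule by its mean cannot increase $L$. The *excess cost* is
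$$\mathcal E(h)=L(h)-\inf_{h'\in\mathcal H}L(h').$$

Table I gives the constants in A2 for the five classes of [1]. Here $\|x\|_\infty\le X^{\max}$ and $W$ bounds the norm of each weight row. The neural networks have $m$ layers of widths $d_j$.

**TABLE I. Constants for the hypothesis classes**

| Class | $B$ | $A/B$ |
|---|---|---|
| L2 (linear, $\ell_2$ ball) | $WX^{\max}\sqrt p$ | $1$ |
| L1 (linear, $\ell_1$ ball) | $WX^{\max}$ | $\sqrt{2\log 2p}$ |
| K (kernel) | $V^{\max}K^{\max}$ | $1$ |
| NN2 (neural, $\ell_2$ rows) | $W^mX^{\max}\sqrt{p\,d_1\cdots d_{m-1}}$ | $1+\sqrt{2m}$ |
| NN1 (neural, $\ell_1$ rows) | $W^mX^{\max}$ | $\sqrt{2(m+\log p)}$ |

The first three rows are from [1, Lemma 1]. For the last two, normalize each layer after the first by its $\ell_1$ row bound, which is $W\sqrt{d_j}$ for NN2. By the peeling inequality of [7], each such layer at most doubles $\mathbb E\exp(\nu\sup_h\sum_i\xi_ih(x_i))$. For the normalized first layer this moment is at most $e^{\nu\sqrt k+\nu^2k/2}$ (NN2) or $2pe^{\nu^2k/2}$ (NN1). Optimizing over $\nu>0$ gives the entries.

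### B. Main results

**Theorem 1 (PAC for ERM on a network):** With probability at least $1-\delta$, every ERM solution satisfies
$$\mathcal E(\widehat h)\le\frac{\bar\beta}{\sqrt n}\sum_b\big(2\Gamma A_b+3B_b\sqrt\ell\big),$$
where, for an absolute constant $C$,
$$\Gamma=\begin{cases}2+\log_2N,&\kappa=0,\\ C\sqrt\kappa\,\log(2N)\log^{5/2}(2\kappa n),&\kappa\ge1.\end{cases}$$

Since $c(\cdot,d)$ is $\bar\beta\sqrt N$-Lipschitz in the Euclidean norm, vector contraction [5] gives the same statement with $\Gamma=\sqrt{2N}$. Theorem 1 replaces the number of buses by the number of loops, up to logarithms. It does not depend on susceptances, line limits or the range of demand.

**Theorem 2 (PAC for NPH):** On every network, with probability at least $1-\delta$, NPH satisfies
$$\mathcal E(\widehat h)\le\frac1{\sqrt n}\sum_b\sqrt{\alpha_b(\beta_b-\alpha_b)}\,\big(3A_b+10B_b\sqrt\ell\big).$$

At one bus, the leading coefficient $4\max\{\alpha,\beta-\alpha\}$ of [1] becomes $3\sqrt{\alpha(\beta-\alpha)}$, which is smaller for all prices. For $\alpha=30$ and $\beta=9000$, the price factor in the sample size falls by a factor of 299. The confidence term printed in [1] presumes a loss of unit range, whereas ours includes the scale.

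**Corollary 1:** Suppose all buses have the same prices and constants. The sample sizes in Table II give $\mathcal E(\widehat h)\le N\epsilon$ with probability at least $1-\delta$.

**TABLE II. Sample complexities ($\widetilde O$ hides logarithms)**

| Method | Sample complexity |
|---|---|
| ERM, by vector contraction | $O\big(\beta^2(NA^2+B^2\ell)/\epsilon^2\big)$ |
| ERM, by Theorem 1 | $\widetilde O\big(\beta^2((1+\kappa)A^2+B^2\ell)/\epsilon^2\big)$ |
| NPH, by Theorem 2 | $O\big(\alpha(\beta-\alpha)(A^2+B^2\ell)/\epsilon^2\big)$ |

### C. Uniform convergence

We first treat a tree with linear tolls $w$ on its lines. Its recourse cost is
$$Q_0(y;w)=\min_{|f|\le\bar f}\big[\beta^\top(y+Ef)_++w^\top f\big].$$

**Lemma 1:** For any points $(x_i,y_i,w_i)$, $i\in[k]$,
$$\operatorname{Rad}\{(Q_0(y_i-h(x_i);w_i))_i:h\in\mathcal H\}\le A_*\sqrt k,\qquad A_*=(1+\log_2N)\,\bar\beta\sum_bA_b .$$

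A general network reduces to this case through a saddle problem in $2\kappa$ variables, with the tolls enforcing the voltage law.

**Lemma 2:** For every sample,
$$\operatorname{Rad}\{(c(h(x_i),d_i))_{i\le n}:h\in\mathcal H\}\le\Gamma\bar\beta\sqrt n\sum_bA_b .$$

*Proof of Theorem 1:* Fix $h'\in\mathcal H$ and let $\widehat L$ be the empirical cost. Then
$$L(\widehat h)-L(h')\le\sup_h\big[(L-\widehat L)(h)-(L-\widehat L)(h')\big].$$
By symmetrization and Lemma 2, the right side has mean at most $2\Gamma\bar\beta\sum_bA_b/\sqrt n$. Changing one record changes it by at most $4\bar\beta\sum_bB_b/n$. Apply McDiarmid's inequality and let $L(h')$ decrease to the infimum. ∎

### D. Leave-one-out analysis

Theorem 2 rests on two deterministic inequalities. The first bounds the regret of a pass. The second shows that the margin $a_b$ pays for any squared price spread beyond $s_b^2$.

**Lemma 3:** Fix an active bus and drop its index. In every pass, and for every $h$ in the class of that bus,
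$$\sum_{t\le T}g_t(h(x_t)-v_t)\le sA\sqrt{2T}. \tag{2}$$
Moreover, $z_t=\eta g_t(h(x_t)-u_t)/(sB)$ satisfies $|z_t|\le1/4$ and
$$\frac1{1-z_t}\le1+\frac{\eta g_t(h(x_t)-v_t)}{sB}+12\eta^2. \tag{3}$$

Appendix III proves the lemma and deduces Theorem 2.

## V. Lower bounds

In this section $\mathcal H=\prod_b\mathcal H_b$. The first result shows that the factors $\sqrt\kappa$ and $\beta$ in Theorem 1 are both needed.

**Theorem 3:** Let $0<\alpha<\beta$ be the prices at all buses, and let $\kappa\le\min\{N,n\}$ be sufficiently large. There are a network with $N$ buses and at most $\kappa$ loops, a feature dimension $p$, and a distribution with the following property. For the class L2 with $W=X^{\max}=1$, with probability $1-o(1)$, every ERM solution has
$$\mathcal E(\widehat h)\ge\kappa^{1/2-o(1)}\,\frac{\beta\sum_bA_b}{\sqrt n}.$$
The $o(1)$ terms depend only on $\kappa$ and vanish as $\kappa\to\infty$.

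The factor $\beta$ is also needed when there are no loops.

**Proposition 1:** Take any network with common prices and the class L2 with $p=W=X^{\max}=1$. For every algorithm that returns a member of $\mathcal H$, some distribution gives $\mathcal E(\widehat h)\ge\beta N/(4\sqrt n)$ with probability at least $1/6$.

The last result applies to all algorithms and all networks.

**Theorem 4:** Suppose $\alpha_b=\tau\beta_b$ for all $b$. Let $\phi_1,\dots,\phi_q$ be $\pm1$-valued functions that are orthogonal under some feature distribution. Suppose that on its support $\mathcal H_b$ contains all the functions $o_b\pm\gamma_b\phi_j$, for constants $o_b$ and $\gamma_b>0$. Let $\delta\le1/8$, $\Lambda=\max\{\log2q,\ell\}$ and $n\ge\Lambda/(2\tau(1-\tau))$. On every network and for every algorithm, some distribution gives, with probability greater than $\delta$,
$$\mathcal E(\widehat h)\ge\frac1{10}\sqrt{\frac\Lambda n}\sum_bs_b\gamma_b .$$

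For L2 and K, take $q=1$ and $\gamma_b=B_b$, with the feature fixed at a point where the bound $B_b$ is attained. For L1, take uniform features on $\{\pm X^{\max}\}^p$, with $q=p$ and $\gamma_b=B_b$. In these cases Theorems 2 and 4 agree up to an absolute constant. For the ReLU classes the same features work with $o_b=\gamma_b=B_b/2$, leaving the factor $O(\sqrt m)$ from Table I.

## VI. Concluding remarks

The guarantee of [1] extends to radial networks at the price of one logarithm. Loops can multiply the sample size of ERM by nearly their number, and ERM also pays for the asymmetry of the prices. Hedging against nodal prices avoids both costs.

Some gaps remain. Theorems 1 and 3 differ by logarithms and a factor $\kappa^{o(1)}$. The network in Theorem 3 is a worst case whose parameters depend on $n$ and the prices. Theorem 4 assumes proportional prices. Finally, for neural classes NPH requires nonconvex optimization, as ERM does.

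## Appendix I. Proof of Lemma 1

By linear programming duality,
$$Q_0(y;w)=\max_{0\le\lambda\le\beta}\Big[\lambda^\top y-\sum_{e=(a,b)}\bar f_e\,|\lambda_a-\lambda_b+w_e|\Big].$$
For a connected set $U$ of buses, let $J_U$ be this maximum with $\lambda=0$ outside $U$, keeping only the lines that touch $U$. We evaluate everything at the $k$ inputs $(y_i-h(x_i),w_i)$, and write $\operatorname{Rad}(J_U)$ for the complexity as $h$ varies.

Choose a centroid $v$ of $U$, so that each component $U_j$ of $U\setminus\{v\}$ has at most $|U|/2$ buses. Root $U$ at $v$. For $b\in U$ and $t\in[0,\beta_b]$, let $\psi_b(t)$ be the optimal contribution of the subtree at $b$ when $\lambda_b=t$, excluding the line to its parent. It is concave and piecewise linear, and
$$\psi_b(t)=ty_b+\chi_b(t)+\sum_{a\text{ child of }b}\ \max_{t'\in[0,\beta_a]}\big[\psi_a(t')-\bar f_{ab}|t'-t-w'_a|\big].$$
Here $w'_a$ is a signed toll. The term $\chi_b$ collects the lines from $b$ that leave $U$, and it does not depend on $y$.

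Let $m_b$ be the right derivative of $\psi_b$, set to $+\infty$ for $t<0$ and $-\infty$ for $t\ge\beta_b$. Sup-convolution with $-\bar f|\cdot|$ clips the derivative of a concave function to $[-\bar f,\bar f]$. Hence, for $t\in[0,\beta_b)$,
$$m_b(t)=y_b+\chi_b'(t)+\sum_{a\text{ child of }b}\operatorname{clip}_{\bar f_{ab}}\big(m_a(t+w'_a)\big).$$

We claim that for any fixed $t_1,\dots,t_k\in[0,\beta_b)$, using $t_i$ at the $i$th input,
$$\operatorname{Rad}\big((m_b(t_i))_i\big)\le\sqrt k\sum_{a\text{ in the subtree at }b}A_a .$$
This follows by induction from the leaves, using subadditivity and contraction. If a shifted argument falls outside $[0,\beta_a)$, the clipped term is a constant independent of $h$. At that input, use the argument $0$ and a constant map in the contraction.

By concavity,
$$J_U=\psi_v(0)+\int_0^{\beta_v}(m_v(t))_+\,dt,$$
and $\psi_v(0)$ equals $\sum_jJ_{U_j}$ up to a term independent of $y$. Moving the supremum inside the integral and contracting once more,
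$$\operatorname{Rad}(J_U)\le\sum_j\operatorname{Rad}(J_{U_j})+\bar\beta\sqrt k\sum_{b\in U}A_b .$$
Start this recursion from the whole tree. Each bus belongs to at most $1+\log_2N$ of the sets that occur. ∎

## Appendix II. Proof of Lemma 2

The term $\alpha^\top h$ contributes at most $\bar\beta\sqrt n\sum_bA_b$, so Lemma 1 settles $\kappa=0$. Let $\kappa\ge1$ and $G=\bar\beta\sum_bB_b\le A_*$. We need two facts.

**Lemma 4:** Let $\psi_0$ be continuous and convex on a compact convex subset of $\mathbb R^\kappa$. There is a set of at most $(9\kappa\sqrt n)^\kappa$ points on which every continuous convex $\psi$ with $|\psi-\psi_0|\le G$ comes within $G/\sqrt n$ of its minimum.

*Proof:* The set $S=\{\psi_0\le\min\psi_0+2G\}$ contains a minimizer $z^*$ of $\psi$, and $\psi\le\min\psi+4G$ on $S$. John's theorem, applied in the affine hull of $S$, gives a point $o$ and a centered ellipsoid $\mathcal B$ with $o+\mathcal B\subset S\subset o+\kappa\mathcal B$.

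Let $t=1/(4\sqrt n)$. Take a $t$-net of $S$ in the norm of $\mathcal B$, of size at most $(1+2\kappa/t)^\kappa$. Some net point lies in $(1-t)z^*+t(o+\mathcal B)$. By convexity, $\psi\le\min\psi+4Gt$ there. ∎

**Lemma 5 (after [15]):** Let $\mathcal F$ consist of functions bounded by $G$ on a set $\Omega$ of at most $M$ points. Suppose $\operatorname{Rad}\le A_*\sqrt k$ on any $k$ points of $\Omega$. With $r=\lceil\log_2\log_24M\rceil$, the sup-norm covering numbers of $\mathcal F$ satisfy
$$\log\mathcal N(\gamma)\le72(rA_*/\gamma)^2\log(1+6rMG/\gamma).$$

*Proof:* Take a maximal subset with pairwise distances greater than $\gamma$. Let $\Delta=\gamma/(3r)$ and replace each function $F$ by $\lfloor F/\Delta\rfloor$. The resulting integer-valued family $\mathcal G$ has pairwise distances greater than $2r$.

Call a pair $(S,t)$, with $S\subset\Omega$ and $t\in\mathbb Z^S$, *shattered* if the family realizes every pattern of the conditions $F(\omega)<t_\omega$ or $F(\omega)>t_\omega$ over $\omega\in S$. We show by induction that $\mathcal G$ shatters at least $\sqrt{|\mathcal G|}$ pairs. A single function shatters the empty pair.

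Let $|\mathcal G|\ge2$, and let $m$ be a pointwise integer median. At most one member stays within $r$ of $m$ everywhere. So at some point $\omega$, a fraction at least $1/(4M)$ deviates by more than $r$ on one side, say above. Let $p_j$ be the fraction with $F(\omega)>m(\omega)+j$. Since $p_0\le1/2$ and $p_r\ge2^{-2^r}$, some $j<r$ has $p_{j+1}\ge p_j^2$.

Let $\mathcal G_-$ and $\mathcal G_+$ be the members strictly below and strictly above the level $m(\omega)+j+1$ at $\omega$. Both are nonempty. A pair shattered by both cannot involve $\omega$. Adding $\omega$ at this level gives a pair shattered by $\mathcal G$ and by neither part. The number of shattered pairs is therefore at least
$$\sqrt{|\mathcal G_-|}+\sqrt{|\mathcal G_+|}=\big(\sqrt{1-p_j}+\sqrt{p_{j+1}}\big)\sqrt{|\mathcal G|}\ge\sqrt{|\mathcal G|}.$$

A shattered pair satisfies $|S|\Delta/2\le A_*\sqrt{|S|}$, and each point has at most $2G/\Delta$ possible levels. There are thus at most $(1+2MG/\Delta)^{4A_*^2/\Delta^2}$ shattered pairs, which gives the bound. ∎

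Fix a spanning tree, and let $z\in\mathbb R^\kappa$ be the flows on the other lines. Hoffman's bound [23] states that the distance to a nonempty polyhedron is at most a constant times the constraint violation. So the constraint $Kf=0$ in $Q$ can be replaced, for all $y$, by the penalty $\max_\mu\mu^\top Kf$ over a sufficiently large cube. Exchanging this maximum with the minimum over tree flows gives
$$Q(y)=\min_z\max_\mu\Phi(y;z,\mu),\qquad\Phi(y;z,\mu)=Q_0(y+E_1z;K_0^\top\mu)+\mu^\top K_1z .$$
On $E$ and $K$, the subscripts $0$ and $1$ select tree and non-tree columns. Both $z$ and $\mu$ range over compact boxes, and $\Phi$ is continuous, convex in $z$ and concave in $\mu$. Define
$$F_h(i,z,\mu)=\Phi(d_i-h(x_i);z,\mu)-\Phi(d_i;z,\mu),\qquad|F_h|\le G .$$

For each $i$, apply Lemma 4 to $\max_\mu\Phi(d_i;\cdot,\mu)$. For each resulting point $z$, apply it again to $-\Phi(d_i;z,\cdot)$. This gives a set $\Omega$ of at most $M=n(9\kappa\sqrt n)^{2\kappa}$ triples, independent of $h$. Restricting the min–max to $\Omega$ changes each $Q(d_i-h(x_i))$ by at most $G/\sqrt n$.

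The restricted values are 1-Lipschitz functions of $F_h$ in the sup norm on $\Omega$. By Lemma 1, the class $\{F_h\}$ satisfies the hypothesis of Lemma 5. Dudley's entropy bound, in the truncated form of [16], now gives
$$\operatorname{Rad}\big((Q(d_i-h(x_i)))_i\big)\le5G\sqrt n+12\sqrt n\int_{G/\sqrt n}^G\sqrt{\log\mathcal N(\gamma)}\,d\gamma .$$
Here $r=O(\log2\kappa n)$ and $\log(1+6rM\sqrt n)=O(\kappa\log2\kappa n)$. The right side is therefore $O(A_*\sqrt{\kappa n}\log^{5/2}2\kappa n)$. ∎

## Appendix III. Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3:* The convex function $V_t$ lies below its chord on $[-\alpha,\beta-\alpha]$, so
$$V_t(g_t)\le\mathbb EV_t(\zeta_t)+g_tv_t .$$
For $t\ge2$ we have $\mathbb EV_t(\zeta_t)=V_{t-1}(g_{t-1})$. Telescoping bounds the left side of (2) by $\mathbb E\sup_h\sum_t\zeta_th(x_t)$.

By Jensen's inequality we may replace $\zeta_t$ by its difference with an independent copy. This difference is symmetric, equals $\pm\beta$ with total probability $2s^2/\beta^2$, and is zero otherwise. Condition on which differences are nonzero and apply A2. Jensen's inequality then gives the bound $\beta A\sqrt{2Ts^2/\beta^2}$, proving (2).

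Next, $|h-u_t|\le3B$ gives $|z_t|\le3\eta|g_t|/s\le1/4$. From $(g_t+\alpha)(\beta-\alpha-g_t)\ge0$ we get $g_t^2\le s^2+(\beta-2\alpha)g_t$. Hence
$$\frac1{1-z_t}\le1+z_t+\frac43z_t^2\le1+z_t+\frac{12\eta^2g_t^2}{s^2}\le1+z_t+12\eta^2+\frac{\eta g_ta}{sB}.$$
This is (3), because $u_t=v_t+a$. ∎

*Proof of Theorem 2:* Fix $h\in\mathcal H$. By (1) it suffices to bound the expectation of $\sum_bg_b(h_b(X)-u_b)$ at a test point. An inactive bus contributes at most
$$2B_b\min\{\alpha_b,\beta_b-\alpha_b\}=2B_bs_b^2/C_b\le24\eta s_bB_b .$$
In what follows, sums over $b$ run over the active buses, which we may assume exist. Put $S=\sum_bs_bB_b$ and $\nu=\eta/S$.

For each $T\in[n]$, run the shuffled pass with training records $Z_1,\dots,Z_{T-1}$ and test record $Z_T$. With $g,u,v$ taken at the test record and $\mathbb E_\pi$ the average over orders, define
$$R_T=\mathbb E_\pi\sum_bg_b(h_b(X_T)-u_b),\qquad R'_T=\mathbb E_\pi\sum_bg_b(h_b(X_T)-v_b).$$
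Both are symmetric in $Z_1,\dots,Z_{T-1}$. Let $\mu_T=\mathbb E[R_T\mid Z_1,\dots,Z_{T-1}]$. The active buses contribute exactly $n^{-1}\sum_T\mu_T$.

Average (3) over orders and over buses with weights $s_bB_b/S$. We get $|\nu R_T|\le1/4$ and, by convexity,
$$(1-\nu R_T)^{-1}\le1+\nu R'_T+12\eta^2 .$$

Let $\mathcal G_T$ be the $\sigma$-field generated by the multiset $\{Z_1,\dots,Z_T\}$ and by $Z_{T+1},\dots,Z_n$. Given $\mathcal G_T$, the test record is uniform in this multiset. Its dispatch is the one made for it in a full pass over all $T$ records. So (2) gives
$$\mathbb E[R'_T\mid\mathcal G_T]\le\epsilon_T:=\sqrt{2/T}\sum_bs_bA_b .$$
The fields $\mathcal G_T$ decrease, and $R_{T'}$ is $\mathcal G_T$-measurable for $T'>T$. Conditioning on $\mathcal G_1,\mathcal G_2,\dots$ in turn gives
$$\mathbb E\prod_T(1-\nu R_T)^{-1}e^{-\nu\epsilon_T-12\eta^2}\le1 .$$
Conditioning in the forward filtration and using $(1-x)e^x\le1$ gives
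$$\mathbb E\prod_T(1-\nu R_T)e^{\nu\mu_T}\le1 .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\exp\Big(\frac\nu2\sum_T(\mu_T-\epsilon_T)-6n\eta^2\Big)\le1 .$$
Since $\ell=6n\eta^2$, Markov's inequality shows that with probability at least $1-\delta$,
$$\frac1n\sum_T\mu_T\le\frac1n\sum_T\epsilon_T+24\eta S\le\frac{2\sqrt2}{\sqrt n}\sum_bs_bA_b+24\eta S .$$
Add the inactive buses, use $24/\sqrt6<10$, and let $L(h)$ decrease to the infimum. ∎

## Appendix IV. Proof of Theorem 3

*1) A polytope.* Let $t$ be a large integer. By the Gilbert–Varshamov bound there is a binary linear code $\mathcal C$ of length $8t$, dimension $t$ and distance at least $t$. Let its first $t$ positions carry the information bits.

Put $I=[t]^t$, $k=t^t$ and $M=8^tk$. Let $\mathcal Q$ be the set of arrays indexed by $[8t]^t$ whose axis-parallel fibers all lie in $\operatorname{conv}\mathcal C$. Encoding along each axis extends any binary array on $I$ to a binary *codeword* $z\in\mathcal Q$. For every $v\in\mathcal Q$ and $i\in I$,
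$$k|v_i-z_i|\le\|v-z\|_1\le M\sum_{l\in I}|v_l-z_l|. \tag{4}$$
To see this, write a fiber of $v$ as a mixture of words of $\mathcal C$. Let $x$ be the weight on words other than the fiber of $z$. The two fibers are at $\ell_1$ distance between $tx$ and $8tx$. Each coordinate differs by at most $x$, and the first $t$ coordinates differ by at least $x$ in total. Applying this along each axis gives (4).

*2) An ideal problem.* Let $\rho(y)=\sum_j(\beta(y_j)_+-\alpha y_j)$ and $\alpha_0=\min\{\alpha,\beta-\alpha\}$. Then $\rho(y)\ge\alpha_0\|y\|_1$ and $\rho(y)+\rho(-y)=\beta\|y\|_1$. Put $\iota(v)=(v,\mathbf1-v)$ and $\varepsilon=\alpha_0/(4nk)$. For a scenario $i\in I$ and $u\in\mathbb R^{2M}$, define
$$\varphi_i(u)=\min_{v\in\mathcal Q,\ v_i=0}\Big[\rho(\iota(v)-u)-\varepsilon\sum_{l\in I}v_l\Big].$$
For $J\subset I$, let $z^J$ be the codeword equal to $0$ on $J$ and $1$ on $I\setminus J$. Using (4),
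$$\varphi_i\ge-\varepsilon k,\qquad\varphi_i(\iota(0))\le0,\qquad\varphi_i(\iota(z^J))\ge(\beta-\varepsilon)k\quad(i\notin J). \tag{5}$$

Let $J\neq\emptyset$ and $F=\sum_{i\in J}n_i\varphi_i$, where $n_i\ge1$ and $\sum n_i\le n$. We claim that $\iota(z^J)$ is the unique minimizer of $F$. Its value is at most $F_0=-\varepsilon(k-|J|)\sum n_i$. For any $u$, let $v^i$ attain $\varphi_i(u)$, and put
$$R=\sum_{i\in J}\|\iota(v^i)-u\|_1,\qquad e_i=\sum_{l\in I}|v_l^i-z_l^J| .$$
For $i,l\in J$ we have $v^i_l=v^i_l-v^l_l\le R$. Hence
$$k-|J|-\sum_{l\in I}v_l^i=e_i-2\sum_{l\in J}v^i_l\ge e_i-2kR .$$
It follows that $F(u)-F_0\ge\alpha_0R/2+\varepsilon\sum_{i\in J}e_i$. By (4), the right side vanishes only at $u=\iota(z^J)$, proving the claim.

*3) Linear systems as networks.* Given a nonnegative matrix $G$, create a ground bus, a bus for each row $j$, and buses $a^+,a^-$ for each column $a$. With $\tau=\alpha/\beta$, add these lines:

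- unit-susceptance lines of limit zero from each row bus to ground and from $a^+$ to $a^-$;
- a unit-susceptance line of limit $1/2$ from $a^-$ to ground;
- for $G_{ja}>0$, lines from $j$ to $a^+$ and $a^-$, with susceptances $\tau G_{ja}$ and $(1-\tau)G_{ja}$ and limits $G_{ja}$.

Take the ground angle to be zero. The feasible angles are then zero at the row buses and a common value $\theta_a\in[-1/2,1/2]$ at $a^\pm$.

Decisions will be bounded. So we can choose the demands to keep every $a^+$ in shortage, and every $a^-$ and the ground in surplus. Row bus $j$ receives $(G\theta)_j$, and the exports of the buses $a^+$ cost $\alpha\sum_j(G\theta)_j$. Give the row buses demand $r-G\mathbf1/2$. Up to a constant and a fixed linear function of the other buses' decisions, the dispatch cost is
$$\min_{0\le\omega\le\mathbf1}\rho(r-G\omega-u_{\rm rows}). \tag{6}$$

*4) Realizing the ideal problem.* Let $\omega$ consist of variables $v_j$ and $\bar v_j$, a weight $\pi_{\mathsf f,x}$ for each fiber $\mathsf f$ and word $x\in\mathcal C$, and slacks $\sigma_l$ for $l\in I$. The set $\{v\in\mathcal Q:v_i=0\}$ is described by
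$$v_j+\bar v_j=1,\qquad\sum_x\pi_{\mathsf f,x}=1,\qquad\bar v_j+\sum_{x:\,x_j=1}\pi_{\mathsf f,x}=1\ \ (j\in\mathsf f),\qquad v_l+\sigma_l=\mathbb 1\{l\ne i\}.$$
The coefficients are nonnegative and do not depend on $i$. Build $G$ from three kinds of rows, for an integer $w$ chosen below:

- *constraint rows:* these equations, multiplied by a large number $\chi$;
- *$2M$ output rows*, with residuals $w(1-\bar v_j)$ and $w(1-v_j)$;
- *one further row*, with coefficient $w\varepsilon/(\beta-\alpha)$ on each $v_l$, $l\in I$, and a right-hand side so large that its cost is linear.

The network has $O(t16^tk)$ buses and lines. Choose the largest $t$ for which this bound is at most $\kappa/2$. Then $k=\kappa^{1-o(1)}$ and $8^t=\kappa^{o(1)}$.

Let $w=\lfloor N/(4M)\rfloor\ge N/(8M)$. Attach $w-1$ leaves to each output bus, with zero demand and nonbinding limits. Each such group acts as one bus with the summed decision. Attach leaves in permanent surplus to the ground until there are $N$ buses. Leaves create no loops.

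Let $\bar u\in\mathbb R^{2M}$ be the vector of group averages, and let $d^i$ be the demand of scenario $i$. Buses other than the constraint buses and output groups enter the cost through a fixed linear function. Remove that function and the constants, and call the remainder $\tilde c_i(u)$. Uniformly over bounded decisions, as $\chi\to\infty$,
$$\tilde c_i(u)\ge w\varphi_i(\bar u)-o(1),\qquad\tilde c_i(u)\le w\varphi_i(\bar u)+o(1)\ \text{ if }u=0\text{ on the constraint buses}. \tag{7}$$
The upper bound comes from using a feasible $\omega$ in (6). For the lower bound, the optimal $\omega$ violates the unscaled equations by $O(1/\chi)$. By Hoffman's bound it is within $O(1/\chi)$ of a feasible point.

For each $\chi$, raise the zero limits to a sufficiently small positive number. Hoffman's bound shows that (7) still holds, so the network can be taken to have positive limits.

*5) The distribution.* Choose a power of two $p$ with $k/8<n/p\le k/4$. Let $X$ be a uniform row of a $p\times p$ Hadamard matrix. Independently, let $D=d^i$ with $i$ uniform in $I$. On these features the class L2 is bounded by $A_b=\sqrt p$ and realizes every vector of values in $[-1,1]^p$.

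Let $J_x$ be the set of scenarios observed with feature $x$. Compare an ERM solution with the rule that dispatches $\iota(z^{J_x})$ on the output groups, dispatches zero on the constraint buses, and agrees with ERM elsewhere. By (7), step 2 and compactness, the ERM averages $\bar u(x)$ tend to $\iota(z^{J_x})$ as $\chi\to\infty$ whenever $J_x\ne\emptyset$. The convergence is uniform over all ERM solutions and over the finitely many possible samples.

By Markov's inequality, with probability at least $1-4e^{-k/8}$ at most a quarter of the $J_x$ are empty. At most $n\le pk/4$ pairs $(x,i)$ are observed. On this event, at least half of all pairs have $J_x\neq\emptyset$ and $i\notin J_x$.

Now use the same comparison rule with $\iota(0)$ on the output groups. By (5) and (7), for large $\chi$,
$$\mathcal E(\widehat h)\ge w\Big(\frac{\beta k}2-\varepsilon k\Big)-o(1)\ge\frac{w\beta k}3\ge\frac{\beta N}{24\cdot8^t}\ge\frac{\sqrt{k/8}}{24\cdot8^t}\,\beta N\sqrt{\frac pn}.$$
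The first factor in the last expression is $\kappa^{1/2-o(1)}$. ∎

## Appendix V. Proofs of Proposition 1 and Theorem 4

For equivalent laws $\mathbb P,\mathbb P'$ of the sample and any event $S$, the Cauchy–Schwarz inequality gives
$$\mathbb P(S)^2\le\mathbb P'(S)\,\mathbb E'\big[(d\mathbb P/d\mathbb P')^2\big]. \tag{8}$$

*Proof of Proposition 1:* Let $X=\pm1$ with mean $\pm1/(2\sqrt n)$. Make all demands very large if $\beta-\alpha\ge\alpha$, and very negative otherwise. On $\mathcal H$ the cost is then affine in $X\sum_bw_b$, where $w_b\in[-1,1]$ are the weights, with slope at least $\beta/2$ in absolute value. If $\sum_bw_b$ is zero or has the wrong sign, the excess cost is at least $\beta N/(4\sqrt n)$.

When $X$ has mean zero, one of the two wrong-sign events has probability at least $1/2$. By (8), its probability under the corresponding alternative is at least $\frac14(1+\frac1{4n-1})^{-n}>1/6$. ∎

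*Proof of Theorem 4:* Let $P^\circ$ minimize $\beta^\top P$ over feasible injections $P=Ef$. Put $\sigma^2=\tau(1-\tau)$ and $\Delta=\sigma\sqrt{\Lambda/(8n)}\le\sigma^2/2$. For $\phi\in\{\pm\phi_j\}$, let $\mathbb P_\phi$ be the sample law under which
$$D=o+Y\gamma-P^\circ,\qquad Y\in\{\pm1\},\qquad\mathbb P(Y=1\mid X)=\tau+\Delta\phi(X).$$
Let $\mathbb P_0$ be the law with $\Delta=0$.

For a dispatch $u$, put $\bar u=\beta^\top(u-o)/\beta^\top\gamma$. Since $\beta^\top y_+\ge(\beta^\top y)_+$,
$$c(u,D)\ge\alpha^\top o+\beta^\top\gamma\,\big[\tau\bar u+(Y-\bar u)_+\big].$$
Equality holds for $u=o\pm\gamma$, using the injection $P^\circ$. Clipping $\bar u$ to $[-1,1]$ does not increase the bracket. Let $\psi(x)$ be the clipped value for the learned rule, averaged over its randomization. Comparison with the rule $o+\gamma\phi$ gives
$$\mathcal E(\widehat h)\ge\beta^\top\gamma\,\Delta\,\big(1-\mathbb E_X[\phi\psi]\big).$$

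By Bessel's inequality, the $2q$ events $S_\phi=\{\mathbb E_X[\phi\psi]>1/\sqrt2\}$ are disjoint. Choose $\phi$ with $\mathbb P_0(S_\phi)\le1/(2q)$. Outside $S_\phi$ the claimed bound holds, because $\sigma\beta^\top\gamma=\sum_bs_b\gamma_b$ and $(1-1/\sqrt2)/\sqrt8>1/10$.

A Bernoulli variable with mean $\tau\pm\Delta$ has variance at least $\sigma^2/2$. Therefore
$$\mathbb E_0(d\mathbb P_\phi/d\mathbb P_0)^2\le e^{\Lambda/8},\qquad\mathbb E_\phi(d\mathbb P_0/d\mathbb P_\phi)^2\le e^{\Lambda/4}.$$
If $\Lambda=\log2q$, then (8) and $\Lambda\ge\log8$ give $\mathbb P_\phi(S_\phi)\le e^{-7\Lambda/16}<1/2$. If $\Lambda=\ell$, then (8) gives $\mathbb P_\phi(S_\phi^c)\ge\delta^{1/4}/4>\delta$. In both cases $S_\phi^c$ has probability greater than $\delta$. ∎
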